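# Validity of Efron's and Blockwise Bootstrap for the Kolmogorov–Smirnov Statistic of Many Independent Stationary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Shin and Song (2001) showed that under $\phi$-mixing the dimension $p$ does not enter the conditions for validity of the block bootstrap. We ask how the dimension acts on the error caused by short blocks. We consider the multivariate Kolmogorov–Smirnov statistic of $p$ independent copies of a stationary sequence with continuous marginal and $\rho$-mixing rate $O(h^{-\theta})$, $\theta>2$. First the sample size and then $p$ tends to infinity. Let $\gamma(u)$ be the sum, over nonzero lags, of the autocovariances of the indicator of exceeding the $(1-u)$-quantile. If $\gamma(u)=o(u^{3/2})$, every block length becomes valid, including that of Efron's bootstrap. Under a positivity condition this threshold is exact. For Gaussian ARMA sequences, Efron's bootstrap becomes valid if and only if no autocorrelation at a nonzero lag exceeds $1/3$. Above the threshold, under positivity and regularity conditions and for $\theta>6$, the block length $l$ is valid exactly when $l\gg p^{3/2}\gamma(1/p)$.

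*Keywords:* Bootstrap, multivariate empirical process, block length, Brownian sheet, tail dependence

## 1. Introduction

When observations are serially dependent, Efron's bootstrap generally reproduces the wrong covariance (Singh, 1981). Künsch (1989) repaired this by resampling blocks of $l$ consecutive observations. Bühlmann (1994) proved that the repair works for the $p$-dimensional empirical process, under a mixing rate that becomes more demanding as $p$ grows. Kim, Shin and Song (2001) read this as a sign that the method deteriorates with the dimension, and showed that $p$ disappears from the conditions under $\phi$-mixing.

Further validity theorems are due to Radulović (1996) and Peligrad (1998), and Bücher (2015) gives a dimension-free strong mixing condition for the empirical process itself. For maxima of many sample means, Zhang and Cheng (2014) give sufficient conditions under which growing blocks are valid in growing dimension. These results do not say whether a higher dimension really requires longer blocks.

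We answer this question for the Kolmogorov–Smirnov statistic when the coordinates are independent copies of one $\rho$-mixing sequence, letting first $n$ and then $p$ tend to infinity. The answer goes both ways. Below a threshold of serial tail dependence, high dimension removes the need for blocks, although Efron's bootstrap keeps the wrong covariance in every dimension. Above the threshold, for positive sequences with regular tails, we find the exact order of the block length needed, which can be as large as $\sqrt p$. Both cases occur among $1$-dependent sequences. Thus dimension and dependence interact even under $\phi$-mixing.

For independent observations the statistic is known to be of order $\sqrt p$ (Heinrich et al., 2001; Doerr, 2014). Our question requires comparing two such maxima to within $o(1)$. The nearest phenomenon known to us is "whitening by windowing", by which Efron's bootstrap gives valid bands for kernel density estimators from dependent data (Neumann, 1998). There a shrinking bandwidth suppresses the dependence. Here there is no bandwidth, and the effect comes from the location of the maximum.

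Section 2 states the results. Section 3 contains the lemmas and the proofs.

## 2. Preliminaries and statement of the main results

Let $\{X_i\}_{i\in\mathcal Z}$ be a strictly stationary real sequence with continuous marginal distribution function $F$, and put $Y_i=F(X_i)$. Let $\rho(h)$ be the maximal correlation between $\sigma(Y_i:i\le0)$ and $\sigma(Y_i:i\ge|h|)$. We assume throughout that
$$\rho(h)=O(|h|^{-\theta})\quad\text{for some }\theta>2. \tag{2.1}$$
This holds if $\phi(h)=O(h^{-2\theta})$. It holds with every $\theta$ for Gaussian ARMA sequences.

Let the coordinate sequences of $\mathbf Y_i=(Y_{i1},\dots,Y_{ip})'$ be independent copies of $\{Y_i\}$. The vector sequence has the same coefficients $\rho(h)$ (Bradley, 2005, Section 5). Its marginal distribution function on $E^p=[0,1]^p$ is $G(\mathbf t)=\prod_jt_j$. For $n=kl$ define
$$G_n(\mathbf t)=\frac1n\sum_{i=1}^n1_{[\mathbf Y_i\le\mathbf t]},\qquad G_n^*(\mathbf t)=\frac1n\sum_{i=1}^k\sum_{j=S_i+1}^{S_i+l}1_{[\mathbf Y_j\le\mathbf t]},$$
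where the $S_i$ are i.i.d. uniform on $\{0,\dots,n-l\}$. Put $W_n=\sqrt n(G_n-G)$ and $W_n^*=\sqrt n(G_n^*-E^*G_n^*)$. Efron's bootstrap is the case $l=1$.

Let $K_h(\mathbf s,\mathbf t)=\mathrm{Cov}(1_{[\mathbf Y_0\le\mathbf s]},1_{[\mathbf Y_h\le\mathbf t]})$. Denote by $W$, $W^{(l)}$ and $B=W^{(1)}$ the continuous centered Gaussian processes with covariances
$$\sum_hK_h,\qquad\sum_h(1-|h|/l)_+K_h,\qquad K_0 .$$
Thus $B$ is the tied-down Brownian sheet. Write $\|\cdot\|$ for the supremum norm and set
$$\Delta(p,l)=\sup_x\big|P(\|W\|\le x)-P(\|W^{(l)}\|\le x)\big|.$$
For fixed $p$ and $l$ we have (Lemma 3.8)
$$\lim_{n\to\infty}\sup_x\big|P(\|W_n\|\le x)-P^*(\|W_n^*\|\le x)\big|=\Delta(p,l)\quad\text{a.s.} \tag{2.2}$$
So $\Delta(p,l)$ is the bootstrap error that no amount of data removes. It turns out to be governed by the one-dimensional quantities
$$\gamma_h(u)=P(Y_0>1-u,\,Y_h>1-u)-u^2,\qquad\gamma(u)=\sum_{h\ne0}\gamma_h(u).$$

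**Theorem 1.** *Assume (2.1) and*
$$\gamma(u)=o(u^{3/2}),\qquad u\to0. \tag{2.3}$$
*Then $\sup_{l\ge1}\Delta(p,l)\to0$ as $p\to\infty$.*

Call a lag $h\neq0$ *positive* if $(Y_0,Y_h)$ is exchangeable and $\mathrm{Cov}(f(Y_0),f(Y_h))\ge0$ for every bounded measurable $f$. For example, all lags of a reversible Markov chain with nonnegative spectrum are positive.

**Theorem 2.** *Assume (2.1), and that the sum of $\gamma_h(u)$ over the nonzero lags which are not positive is $o(u^{3/2})$. Then $\Delta(p,1)\to0$ if and only if (2.3) holds.*

**Theorem 3.** *Assume that (2.1) holds with $\theta>6$, that all nonzero lags are positive, and that (2.3) fails. Assume also that, for some real $\alpha,\alpha'$,*
$$\gamma(u)\asymp\sum_hh^2\gamma_h(u)\asymp u^\alpha(\log 1/u)^{\alpha'},\qquad u\to0. \tag{2.4}$$
*Put $l_p=p^{3/2}\gamma(1/p)$. Then for large $p$, uniformly in $l\geq 1$,*
$$E\|W\|-E\|W^{(l)}\|\asymp l_p/l. \tag{2.5}$$
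*For $l=l(p)$, we have $\Delta(p,l)\to0$ if and only if $l/l_p\to\infty$. If $l/l_p\to0$, the limiting coverage of the bootstrap band tends to $0$ at every fixed nominal level.*

**Corollary 1.** *Let $\{X_i\}$ be a stationary Gaussian ARMA sequence with autocorrelations $r_h$, and let $r=\sup_{h\ge1}r_h$. Then $\Delta(p,1)\to0$ if and only if $r\le1/3$. If $r>1/3$ and all $r_h\ge0$, Theorem 3 applies with*
$$l_p\asymp p^{(3r-1)/(2+2r)}(\log p)^{-r/(1+r)}.$$

For a Gaussian AR(1) sequence with coefficient $a$, the condition is $-1/\sqrt3\le a\le1/3$. Gaussian MA(1) sequences, which are $1$-dependent, fall on both sides of the threshold. The chain that repeats its value with a fixed probability in $(0,1)$, and otherwise draws a fresh one, has $l_p\asymp\sqrt p$.

The exponent $3/2$ has a simple explanation. The maximum is attained where the $1-t_j$ are of order $1/p$, and there the dependence changes the covariance by a fraction $p\gamma(1/p)$. The maximum has size $\sqrt p$ and fluctuations of order one, so the change is visible unless $p^{3/2}\gamma(1/p)\to0$.

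## 3. Proof and Technical Lemmas

The main steps are Lemmas 3.2, 3.4 and 3.7. Constants $c,C>0$ do not depend on $p$ or $l$, and in Lemmas 3.1–3.7 we take $p$ large. For $\mathbf s,\mathbf t\in E^p$ write $u_j=1-t_j$, $v_j=1-s_j$ and $|\mathbf s-\mathbf t|=\sum_j|s_j-t_j|$. Let
$$J_u=(1-u,1],\qquad \nu_h(I,I')=P(Y_0\in I,Y_h\in I')-|I||I'|,\qquad e_h(u)=\min(u^2,\rho(h)u).$$
Then
$$|\nu_h(I,I')|\le\rho(h)\sqrt{|I||I'|},\qquad\nu_h(I,I')\ge-e_h(|I|\vee|I'|). \tag{3.1}$$
Put $\bar a_h=1$ for Theorems 1 and 2, and $\bar a_h=(1+|h|)^2$ for Theorem 3. In either case $\sum\bar a_h\rho(h)<\infty$, and for some $\varepsilon_0\in(0,1/4)$,
$$\sum_{h\ne0}\bar a_he_h(u)\le Cu^{3/2+2\varepsilon_0}. \tag{3.2}$$

A continuous centered Gaussian process $V$ is *admissible* if its covariance is $K_0+\sum_{h\ne0}a_hK_h$ with weights $0\le a_h=a_{-h}\le\bar a_h$. All estimates below are uniform in the weights. Put $d_V^2(\mathbf s,\mathbf t)=\mathrm{Var}(V(\mathbf s)-V(\mathbf t))$, $d=d_B$ and $\|V\|_A=\sup_A|V|$. Since the vector sequence has coefficients $\rho(h)$, admissible processes satisfy $d_V\le Cd$.

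Let $f=1_{[\,\cdot\,\le\mathbf s]}-1_{[\,\cdot\,\le\mathbf t]}$, $q=P(f(\mathbf Y_0)\ne0)$ and $\mathbf m=\mathbf s\wedge\mathbf t$. Then $d^2=q-(G(\mathbf s)-G(\mathbf t))^2$, so $q(1-q)\le d^2\le q\le|\mathbf s-\mathbf t|$. If $G(\mathbf m)>0$,
$$q=G(\mathbf m)\Big[\prod_j\Big(1+\frac{s_j-m_j}{m_j}\Big)+\prod_j\Big(1+\frac{t_j-m_j}{m_j}\Big)-2\Big]. \tag{3.3}$$
As $1-q\ge G(\mathbf m)\ge G(\mathbf s)G(\mathbf t)$, it follows that
$$d^2(\mathbf s,\mathbf t)\ge\delta^4|\mathbf s-\mathbf t|\quad\text{if }G(\mathbf s),G(\mathbf t)\ge\delta. \tag{3.4}$$

Besides the bounds of Dudley and Sudakov, we use three facts about continuous centered Gaussian processes (Ledoux and Talagrand, 1991; Adler and Taylor, 2007; Anderson, 1955).

* **(G1) Concentration.** If the variances are at most $C$, then $\sup_AV$ and $\|V\|_A$ deviate from their means by more than $y$ with probability at most $2e^{-y^2/2C}$. Hence the expected maximum of $N$ such suprema exceeds the largest expectation by $O(\sqrt{\log N})$.
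* **(G2) Sudakov–Fernique.** If $d_V\le d_{V'}$ on $A$, then $E\sup_A(V+m)\le E\sup_A(V'+m)$ for every bounded nonrandom $m$. Adjoin signs and one constant variable to the index set. Then $\mathrm{Var}(V(\mathbf s)\pm V(\mathbf t))\le\mathrm{Var}(V'(\mathbf s)\pm V'(\mathbf t))$ on $A$ implies $E(\|V\|_A-x)_+\le E(\|V'\|_A-x)_+$ for all $x$.
* **(G3) Anderson.** Adding an independent centered Gaussian process increases $\|V\|$ stochastically.

**Lemma 3.1.** *We have $E\|B\|\ge c_0\sqrt p$ for some $c_0>0$. For admissible $V$ and $0<\eta\le1$,*
$$E\|V\|\le C\sqrt p,\qquad E\sup_{d(\mathbf s,\mathbf t)\le\eta}|V(\mathbf s)-V(\mathbf t)|\le C\eta\sqrt{p\log(e/\eta)}. \tag{3.5}$$
*There is a $\delta>0$, fixed from now on, such that $E\|V\|_{T^c}\le c_0\sqrt p/10$, where*
$$T=\Big\{\mathbf t:\ G(\mathbf t)\ge\delta,\ \sum_j\min(u_j,1/p)\ge\delta\Big\}.$$
*If moreover $V$ is the sum of $B$ and an independent Gaussian process, then for all $x$ and $w>0$,*
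$$P(x\le\|V\|\le x+w)\le Cw+Ce^{-cp}. \tag{3.6}$$

*Proof.* By (3.4), the set $\{1-1/(2p),1\}^p$ contains $e^{cp}$ points at mutual $d$-distance at least $c$. Sudakov's bound gives the first claim. Lower orthants have VC dimension $p$, so the $d$-covering numbers are at most $(C/\eta)^{Cp}$ (Haussler, 1995). Dudley's bound gives (3.5).

A point with $G(\mathbf t)<\delta$ is within $d$-distance $\sqrt\delta$ of $\mathbf 0$. Any other point of $T^c$ has at most $m=\lfloor\delta p\rfloor$ coordinates with $u_j>1/p$, and setting the remaining $u_j$ to zero moves it by at most $\sqrt\delta$. It then lies on one of $\binom pm$ faces of dimension $m$. By (3.5) and (G1), $E\|V\|_{T^c}\le C\sqrt{p\delta\log(e/\delta)}$. Take $\delta$ small.

For (3.6), let $\mathbf a=(1-1/p,\dots,1-1/p)$. For $\mathbf t\in T$,
$$K_0(\mathbf t,\mathbf a)=G(\mathbf t)G(\mathbf a)\big(1/G(\mathbf t\vee\mathbf a)-1\big)\ge\delta^2/4.$$
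Regress $V$ on the standardized variable $B(\mathbf a)$ and condition on the residual. Both $\max_TV$ and $\max_T(-V)$ are monotone in this variable, with absolute slope at least $c$. Hence they have bounded densities. Finally $\|V\|=\|V\|_T$ with probability at least $1-Ce^{-cp}$, by (G1) and (G3). □

The next lemma isolates one coordinate, as in the cavity method for spin glasses (Talagrand, 2011). Its proof uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Put $\lambda=c_0/20$.

**Lemma 3.2.** *Let $Q(\sigma,\mathbf t)$ be a nonrandom continuous function on $\{\pm1\}\times E^p$ with $|Q|\le\lambda\sqrt p$. Fix $j$ and $a\ge0$, and suppose that replacing $t_j$ by $1$ changes $Q$ by at most $\lambda\sqrt p\,u_j+ap^{-1/2}$. Let*
$$M(u)=\max\{\sigma B(\mathbf t)+Q(\sigma,\mathbf t):u_j=u\}.$$
*There is a random variable $\xi\ge0$, with $\|\xi\|_{L^m}\le C_m(1+a)$ for all $m\geq1$, such that*
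$$M(u)\le M(0)+\xi p^{-1/2}-\lambda\sqrt p\,u\quad(0\le u\le1),$$
$$M(u)\ge M(0)-\xi p^{-1/2}\quad(0\le u\le2/p).$$
*In particular every maximizer of $\sigma B+Q$ has $pu_j\le\xi/\lambda$.*

*Proof.* Take $j=1$ and write $\mathbf t=(t,\mathbf t')$, $t=1-u$. Comparing covariances gives
$$B(t,\mathbf t')=\sqrt t\,U_t(\mathbf t')+b(t)G(\mathbf t'). \tag{3.7}$$
Here $b$ is a Brownian bridge independent of the Gaussian process $U$, and $EU_s(\mathbf s')U_t(\mathbf t')=\sqrt{s/t}\,K_0(\mathbf s',\mathbf t')$ for $0<s\le t$. Put
$$N(t)=\max_{\sigma,\mathbf t'}[\sigma U_t(\mathbf t')+Q(\sigma,1,\mathbf t')],\qquad D(u)=\sqrt t\,|N(t)-N(1)|+|b(t)|.$$
We have $N(1)=M(0)$ and $u/2\le1-\sqrt t\le u$. The assumptions on $Q$ therefore give
$$|M(u)-M(0)+(1-\sqrt t)N(1)|\le D(u)+2\lambda\sqrt p\,u+ap^{-1/2}. \tag{3.8}$$

Let $R(y)=R\cos y+R'\sin y$, where $R,R'$ are independent copies of $U_1$. The pair $(U_s,U_t)$ is distributed as $(R(0),R(\vartheta))$, where $\cos\vartheta=\sqrt{s/t}$ and hence $\vartheta^2\le\log(t/s)$. Along this path the maximum defining $N$ is Lipschitz in $y$. Its derivative is almost everywhere the value of $\sigma\dot R(y)$ at a maximizer. As $\dot R(y)$ is independent of $R(y)$, this value is conditionally centered normal with variance at most $1/4$. Minkowski's inequality yields
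$$\|N(s)-N(t)\|_{L^m}\le C_m\sqrt{\log(t/s)}.$$

By Kolmogorov's chaining bound, $\sup_{e^{-y}\le t\le1}|N(t)-N(1)|$ has $L^m$ norm at most $C_m\sqrt y$ for every $y>0$. Hence $\|\sup_{u\le v}D(u)\|_{L^m}\le C_m\sqrt v$. (For $v>1/2$, sum over dyadic ranges of $t$, using the factor $\sqrt t$.) Summation over dyadic ranges of $pu$ now shows that
$$\zeta=\sqrt p\,\sup_uD(u)(1+pu)^{-2/3}$$
has all moments bounded uniformly in $p$. Young's inequality gives $D(u)\le C(1+\zeta^3)p^{-1/2}+\lambda\sqrt p\,u$.

Next, $|N(1)-\|U_1\||\le\lambda\sqrt p$ and $14\lambda\sqrt p\le E\|U_1\|\le C\sqrt p$. By (G1), both $\sqrt p\,(8\lambda\sqrt p-N(1))_+$ and $|N(1)|/\sqrt p$ have bounded moments. The upper bound follows from (3.8) and
$$(1-\sqrt t)N(1)\ge4\lambda\sqrt p\,u-(8\lambda\sqrt p-N(1))_+,$$
the case $u=1$ by continuity. The lower bound follows from (3.8) and $1-\sqrt t\le2/p$. □

**Lemma 3.3.** *For $h\ne0$ there is a continuous nondecreasing function $\kappa_h$, with $0\le\kappa_h\le\gamma_h+8e_h$, having the following property. Put*
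$$c_h(\mathbf s,\mathbf t)=\mathrm{Cov}(f(\mathbf Y_0),f(\mathbf Y_h)),\qquad \Lambda_h=\sum_j\kappa_h(u_j\vee v_j),\qquad w=|\mathbf s-\mathbf t|.$$
*Then $|K_h(\mathbf s,\mathbf t)|\le \Lambda_h$ and*
$$-\sum_je_h(|u_j-v_j|)-(2w+w^2)\Lambda_h\le c_h(\mathbf s,\mathbf t)\le\sum_j|\kappa_h(u_j)-\kappa_h(v_j)|+(2w+w^2)\Lambda_h.$$

*Proof.* Write $\rho=\rho(h)$ and $\mu(u)=P(Y_0,Y_h\in J_u)+u^2$. Set
$$\kappa_h(u)=\mu(u\wedge2\rho)+2\rho(u-\rho)_+.$$
If $u\le2\rho$, then $\kappa_h\le\gamma_h+\frac52u^2\le\gamma_h+5e_h$. If $u>2\rho$, then $\kappa_h\le7\rho u\le\gamma_h+8e_h$. Further,
$$|\nu_h(I,I')|\le\kappa_h(u)\ \ (I,I'\subset J_u),\qquad\nu_h(I,I)\le\kappa_h(u)-\kappa_h(v)\ \ (I=J_u\setminus J_v,\ v\le u). \tag{3.9}$$
For $u\le2\rho$ these bounds come from the first term of $\kappa_h$. For $u>2\rho$ they come from the second term and (3.1).

Complementing a set only changes the sign of $\nu_h$. So telescoping the two products whose difference is $K_h$ gives $|K_h|\le \Lambda_h$.

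Changing one coordinate at a time, write $f=\sum_j\pm1_{R_j}$. The $j$-th side of the box $R_j$ is the interval $I_j$ between $s_j$ and $t_j$. Each other side is $[0,s_i]$ or $[0,t_i]$. The covariance of $1_{R_j}(\mathbf Y_0)$ and $1_{R_{j'}}(\mathbf Y_h)$ has the form $\prod_iP_i-\prod_iP_i'$, with $P_i,P'_i\in[0,1]$ and $|P_i-P_i'|\le\kappa_h(u_i\vee v_i)$. For $i=j,j'$ we also have $P_i,P_i'\le|I_i|$. Thus for $j\ne j'$ its absolute value is at most
$$\kappa_h(u_j\vee v_j)|I_{j'}|+\kappa_h(u_{j'}\vee v_{j'})|I_j|+|I_j||I_{j'}|\Lambda_h.$$
For $j=j'$ it is within $|I_j|^2\Lambda_h$ of $\nu_h(I_j,I_j)\prod_{i\ne j}P_i$. Sum over $j,j'$ and use (3.1) and (3.9). □

Let $\kappa=\sum_{h\ne0}\bar a_h\kappa_h$, and let $\tau$ be the map that replaces each $u_j$ by $u_j+\delta^{-2}\kappa(u_j)$. Part (a) below absorbs the dependence into this change of coordinates.

**Lemma 3.4.** *Let $V$ be admissible and $A\subset T$.*

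*(a) If $\sum_j\kappa(u_j)\le\varepsilon$ on $A$, and $\varepsilon$ is less than a small constant, then for all $x$,*
$$E(\|V\|_A-x)_+\le E(\|B\|_{\tau A}-x)_++C\varepsilon\sqrt p.$$

*(b) If $\kappa(u)=o(u)$, then $E\|V\|_A\le E\|B\|_A+o(\sqrt p)$, uniformly in $A$.*

*Proof.* (a) On $T$ we have $t_j\ge\delta$ and $\sum_ju_j\le\log(1/\delta)$. In particular $\tau A\subset E^p$. Let $\mathbf s,\mathbf t\in A$ and $z=\sum_j|\kappa(u_j)-\kappa(v_j)|$. Lemma 3.3 and (3.4) give
$$d_V^2\le(1+C\varepsilon)d^2+z.$$

Now apply $\tau$ in (3.3). The factor $G(\mathbf m)\ge\delta^2$ is multiplied by at least $1-C\varepsilon$. The denominators decrease, and the numerators increase by a total of $\delta^{-2}z$. So $q$ becomes at least $(1-C\varepsilon)(q+z)$. The difference $G(\mathbf s)-G(\mathbf t)$ changes by at most $C\varepsilon$, so its square changes by at most $C\varepsilon(|\mathbf s-\mathbf t|+z)$. Hence
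$$d^2(\tau\mathbf s,\tau\mathbf t)\ge(1-C\varepsilon)(d^2(\mathbf s,\mathbf t)+z).$$

Also $\mathrm{Var}(B(\mathbf s)+B(\mathbf t))\ge c$ on $T$, and this variance changes by at most $C\varepsilon$ when $B$ is replaced by $V$ or by $B\circ\tau$. Thus (G2) applies with $V'=(1+C\varepsilon)B\circ\tau$, and (3.5) finishes the proof.

(b) Fix $\varepsilon>0$, and choose $u_0$ with $\kappa(u)\le\varepsilon u$ for $u\le u_0$. Call a coordinate large if $u_j>u_0$. A point of $T$ has at most $C/u_0$ large coordinates. Round the corresponding $t_j$ upwards to multiples of $1/p$. By (3.5), this changes both expectations by $o(\sqrt p)$.

Divide the rounded points into cells according to the set of large coordinates, their rounded values, and $\lfloor G/\varepsilon\rfloor$. The number of cells is polynomial in $p$. Let $\mathbf s,\mathbf t$ lie in one cell, and let $\mathbf s',\mathbf t'$ be their remaining coordinates. Independence of the coordinates gives
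$$c_h(\mathbf s,\mathbf t)=\pi_hc_h(\mathbf s',\mathbf t')+\pi_h'(G(\mathbf s')-G(\mathbf t'))^2,\qquad0\le\pi_h\le1,\quad|\pi_h'|\le\rho(h).$$
By Lemma 3.3, $d_V^2\le d^2+C\varepsilon$ on the cell.

On an $\varepsilon$-net of the cell, use (G2) to compare $V$ with $B$ plus independent $N(0,C\varepsilon)$ variables. With (3.5), this gives
$$E\sup_{\rm cell}(\pm V)\le E\sup_{\rm cell}B+C\sqrt{p\varepsilon\log(e/\varepsilon)}.$$
By (G1), maximizing over cells and signs costs $O(\sqrt{\log p})$. Let $p\to\infty$ and then $\varepsilon\to0$. □

**Lemma 3.5.** *There is an $\eta>0$ with the following property. Let $\omega$ be continuous and nondecreasing on $[0,1]$, with $\omega(u)/u^2$ nonincreasing. Suppose that $cu^{3/2}\le\omega(u)\le u$, that $\omega(u)=o(u)$, and that $\kappa\le\eta\omega$ near $0$. Put*
$$S(\mathbf t)=\sum_j\omega(u_j),\qquad\omega_p=p\,\omega(1/p),\qquad T_L=T\cap\{S\le L\omega_p\}.$$
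*Then for admissible $V$, each sufficiently large $L$, and $p\ge p_0(L)$,*
$$E\|V\|_{T_L^c}\le E\|B\|-cL\sqrt p\,\omega_p. \tag{3.10}$$
*Moreover $E\|V\|\le E\|B\|+C\sqrt p\,\omega_p$.*

*Proof.* Apply Lemma 3.2, for each $j$, to $Q=\lambda\sqrt p\min(1,S)$. Since $\omega(u)\le(1+pu)^2\omega(1/p)$, the value of $S$ at a maximizer has expectation at most $C\omega_p$. So $E\max(|B|+Q)\le E\|B\|+C\sqrt p\,\omega_p$. Consequently
$$E\|B\|_{\{S\ge y\}}\le E\|B\|+C\sqrt p\,\omega_p-\lambda\sqrt p\,y\qquad(0<y\le1). \tag{3.11}$$

Fix a small $y_0$ such that $S\le2y_0$ forces $\kappa(u_j)\le\eta\omega(u_j)$ for all $j$. Consider the shells $T\cap\{y\le S\le2y\}$ with $y=2^iL\omega_p<y_0$, $i\ge0$. The map $\tau$ sends such a shell into $\{S\ge y\}$. By Lemma 3.4(a) and (3.11), the expected supremum of $|V|$ over it is at most
$$E\|B\|+\sqrt p\,(C\omega_p+C\eta y-\lambda y)\le E\|B\|-\lambda\sqrt p\,y/2,$$
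provided $\eta$ is small and $L$ is large. The choice of $\eta$ does not depend on $\omega$.

Since $\omega_p\to0$, the same final bound holds with $y=y_0$ on $T\cap\{S\ge y_0\}$, by Lemma 3.4(b) and (3.11). It also holds with $y=y_0$ on $T^c$, by Lemma 3.1.

These sets cover $T_L^c$. By (G1), the expected excess of each supremum over $E\|B\|-\lambda\sqrt p\,y/4$ is at most $Ce^{-cpy^2}$. These terms have a bounded sum, because $\sqrt p\,\omega_p\ge c$. This proves (3.10). For the last claim, fix $L$, apply Lemma 3.4(a) on $T_L$, and combine with (3.10) by (G1). □

For the lower bounds we use processes of the form
$$Z(\mathbf t)=\sum_jg_j\psi(u_j)\prod_{i\ne j}t_i,\qquad|\psi(u)|\le\lambda\sqrt u/4. \tag{3.12}$$
Here $\psi$ is continuous and may depend on $p$. The $g_j$ are i.i.d. standard normal and independent of $B$.

Since $\sum_ju_j\prod_{i\ne j}t_i\le1$, we have $\|Z\|\le\frac\lambda4(\sum g_j^2)^{1/2}$. The event $\sum g_j^2\le4p$ has probability $1-o(1)$. On it, replacing $t_j$ by $1$ changes $Z$ by at most
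$$\tfrac\lambda2\sqrt p\,u_j+\tfrac\lambda4|g_j|\sqrt{u_j}\le\lambda\sqrt p\,u_j+\lambda g_j^2p^{-1/2}.$$
So Lemma 3.2 applies on this event, conditionally on the $g_i$, with $Q=\sigma Z$ and $a=\lambda g_j^2$. Also, by Lemma 3.1 and (G1),
$$P\big(\|B+Z\|_{T^c}\le\|B+Z\|-c\sqrt p\big)\to1. \tag{3.13}$$

**Lemma 3.6.** *Let $V$ be admissible with weights $a_h\le1$. Let $\mathcal N$ be a symmetric set of nonzero lags with $\sum_{h\in\mathcal N}\gamma_h(u)=o(u^{3/2})$. Suppose that $\sum_{h\notin\mathcal N\cup\{0\}}a_hK_h-\mathrm{Cov}\,Z$ is nonnegative definite. Then, uniformly in $x$,*
$$E(\|V\|-x)_+\ge E(\|B+Z\|-x)_+-o(1).$$

*Proof.* Fix a large $L$ and let
$$A=\Big\{\mathbf t\in T:\ \sum_ju_j^{3/2}\le Lp^{-1/2},\ \max_ju_j\le p^{\varepsilon_0-1}\Big\},\qquad D=\|B+Z\|-\|B+Z\|_A.$$
Lemma 3.2, Markov's inequality and (3.13) give $P(D\ne0)\le C/L+o(1)$. By (G1), $\mathrm{Var}\,D\le C$. As $(ED)^2\le P(D\ne0)ED^2$, we obtain $ED\le CL^{-1/2}+o(1)$.

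For $\mathbf s,\mathbf t\in A$, the hypothesis on $\mathcal N$ and (3.2) give
$$\sum_{h\in\mathcal N}\Lambda_h=o(p^{-1/2}),\qquad\sum_{h\neq0}\sum_je_h(|u_j-v_j|)\le Cp^{-1/2-\varepsilon_0}|\mathbf s-\mathbf t|.$$
By Lemma 3.3 and (3.4), $\mathrm{Var}(V(\mathbf s)\pm V(\mathbf t))$ is therefore at least $1-o(p^{-1/2})$ times the corresponding variance for $B+Z$. Since $E\|B+Z\|\le C\sqrt p$, (G2) yields
$$E(\|V\|_A-x)_+\ge E(\|B+Z\|-x)_+-ED-o(1).$$
Let $p\to\infty$ and then $L\to\infty$. □

**Lemma 3.7.** *Let $\nu^+,\gamma^+,K^+$ be the sums of $\nu_h,\gamma_h,K_h$ over the positive lags. Suppose that along a sequence $p\to\infty$ there is $v\in[1/(2p),1/p]$ with*
$$\gamma^+(v)\ge cv^{3/2},\qquad\gamma^+(u)\le C\sqrt{u/v}\,\gamma^+(v)\quad(u\le v). \tag{3.14}$$
*Then for large $p$ in this sequence there is a $Z$ of the form (3.12) such that $K^+-\mathrm{Cov}\,Z$ is nonnegative definite and*
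$$E\|B+Z\|\ge E\|B\|+cp^{3/2}\gamma^+(v).$$

*Proof. Step 1: choice of $\psi$.* Take $\psi(u)=c_1\nu^+(J_u,J_v)/\sqrt{\gamma^+(v)}$. By the Cauchy–Schwarz inequality, $|\psi|\le c_1\sqrt{\gamma^+}$. So (3.12) holds for a small constant $c_1\le1$, and the kernel $\nu^+(J_u,J_{u'})-\psi(u)\psi(u')$ is nonnegative definite.

For a positive lag, expand
$$K_h=\prod_j\big(s_jt_j+\nu_h(J_{v_j},J_{u_j})\big)-\prod_js_jt_j.$$
Every term is nonnegative definite. Keeping only the terms linear in $\nu_h$ shows that $K^+-\mathrm{Cov}\,Z$ is nonnegative definite.

Put $\psi_0=c_1\sqrt{\gamma^+(v)}/2$. By (3.1), (3.2) and (3.14), there is a constant $\eta\in(0,1/2)$ such that
$$|\psi|\le\delta\psi_0/2\ \text{ on }I_1=[0,\eta/p],\qquad\psi\ge\psi_0\ \text{ on }I_2=[1/p,2/p]. \tag{3.15}$$

*Step 2: interpolation.* For $0\le y\le1$ let $H=\sigma(B+yZ)$, and put $\Psi=\sigma\psi(u_1)\prod_{i>1}t_i$. Let $\langle\cdot\rangle$, var and cov refer to the probability measure on $\{\pm1\}\times E^p$ with density proportional to $e^{\beta H}$. Gaussian integration by parts and symmetry in the coordinates give
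$$\frac d{dy}\,\beta^{-1}E\log\int e^{\beta H}=yp\,\beta E\,\mathrm{var}\,\Psi.$$
As $\beta\to\infty$, the quantity being differentiated tends to $E\|B+yZ\|$. By Fatou's lemma it suffices to prove, with $c$ independent of $y$, that
$$\liminf_{\beta\to\infty}\beta E\,\mathrm{var}\,\Psi\ge c\sqrt p\,\psi_0^2. \tag{3.16}$$

*Step 3: moving the maximizer.* Let $\chi_i\ge0$ be the symmetric tent function on $I_i$ with $\int(\chi_i')^2=1$. Its height is $\sqrt{|I_i|}/2$. The functions $\chi_1,\chi_2$ are orthonormal in the Cameron–Martin space of the bridge $u\mapsto b(1-u)$ in (3.7). Hence
$$H=H^0+z_1\Theta_1+z_2\Theta_2,\qquad\Theta_i=\sigma\chi_i(u_1)\prod_{j>1}t_j,$$
where $z=(z_1,z_2)$ is standard normal and independent of $H^0$. Note that $|\Theta_i|\le p^{-1/2}/2$.

By Lemma 3.2 and (3.13), applied to $yZ$, there is a constant $C_1$ such that $H^0$ has both of the following properties with probability at least $1/2$:

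1. For $i=1,2$, some point whose $u_1$ is the midpoint of $I_i$ satisfies $H^0\ge\max H^0-C_1p^{-1/2}$. Denote its sign by $\sigma_i$.
2. $G(\mathbf t)\ge\delta$ wherever $H^0\ge\max H^0-1$.

Fix such an $H^0$. Put $C_2=2(C_1+1)/(\delta\sqrt\eta)$, and regard $z$ as a parameter in the square $\mathcal S=[-C_2-1,C_2+1]^2$.

Suppose that $\sigma_iz_i\ge C_2$ and $|z_{3-i}|\le1$. At the point given by property 1, $H\ge\max H^0+p^{-1/2}$. Wherever $u_1\notin I_i$, we have $H\le\max H^0+p^{-1/2}/2$. So every maximizer of $H$ has $u_1\in I_i$, and by property 2 it has $G\ge\delta$.

Let $m_\beta(z)=\langle|\Psi|\rangle$. By (3.15), as $\beta\to\infty$ we have $\limsup m_\beta\le\delta\psi_0/2$ on one subset of $\mathcal S$ of area $2$, and $\liminf m_\beta\ge\delta\psi_0$ on another. The $L^1$ Poincaré inequality on the square gives
$$\liminf_{\beta\to\infty}\int_{\mathcal S}(|\partial_1m_\beta|+|\partial_2m_\beta|)\,dz\ge c\psi_0.$$

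On the other hand, $\partial_im_\beta=\beta\,\mathrm{cov}(|\Psi|,\Theta_i)$ and $\mathrm{var}|\Psi|\le\mathrm{var}\,\Psi$. Moreover
$$\int_{\mathcal S}\beta\,\mathrm{var}\,\Theta_i\,dz=\int_{\mathcal S}\partial_i\langle\Theta_i\rangle\,dz\le Cp^{-1/2}.$$
The Cauchy–Schwarz inequality now gives $\liminf_\beta\int_{\mathcal S}\beta\,\mathrm{var}\,\Psi\,dz\ge c\sqrt p\,\psi_0^2$. The density of $z$ is bounded below on $\mathcal S$, so (3.16) follows by Fatou's lemma. □

**Lemma 3.8.** *Relation (2.2) holds.*

*Proof.* The vector sequence is strongly mixing at rate $O(h^{-2})$. Any rate $O(h^{-a})$ with $a>1$ gives $W_n\Rightarrow W$ (Bücher, 2015).

The process $W_n^*$ is the empirical process of $k$ conditionally i.i.d. blocks, indexed by the functions $l^{-1/2}\sum_{j\le l}1_{[\mathbf y_j\le\mathbf t]}$. This class is bounded and has polynomial uniform covering numbers. Its conditional covariances converge uniformly, almost surely, to those of $W^{(l)}$, by the ergodic Glivenko–Cantelli theorem in $E^{pl}$. These properties give $W_n^*\Rightarrow W^{(l)}$ almost surely (van der Vaart and Wellner, 1996, Theorem 2.8.9).

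By (3.1) and (3.2), both limits have positive variance at $(1-u,1,\dots,1)$ for small $u$. The norm of a nonzero continuous centered Gaussian process on $E^p$ has a continuous distribution (Tsirelson, 1975). Hence both distribution functions in (2.2) converge uniformly. □

We need two more observations. First, averaging tail probabilities over an interval of length $w$ gives, for integrable random variables $\xi,\xi'$,
$$\sup_x|P(\xi\le x)-P(\xi'\le x)|\le\frac2w\sup_x|E(\xi-x)_+-E(\xi'-x)_+|+\sup_xP(x\le\xi'\le x+w). \tag{3.17}$$
Second, the uniform tail bounds in (G1) show that
$$\Delta(p,l)\to0\quad\text{implies}\quad E\|W\|-E\|W^{(l)}\|\to0. \tag{3.18}$$

**Proof of Theorem 1.** Let $V$ be $W$ or any $W^{(l)}$. Lemma 3.6, with $Z=0$ and $\mathcal N$ the set of all nonzero lags, gives
$$E(\|V\|-x)_+\ge E(\|B\|-x)_+-o(1).$$
In particular $E\|V\|\ge E\|B\|-o(1)$.

By (2.3) and (3.2), $\kappa(u)=o(u^{3/2})$. So Lemma 3.5 applies with $\omega(u)=u^{3/2}$ and $\omega_p=p^{-1/2}$. By (3.10) and (G1), $P(\|V\|\ne\|V\|_{T_L})\le Ce^{-cL^2}$. As in the proof of Lemma 3.6, this implies $E(\|V\|-\|V\|_{T_L})\le Ce^{-cL^2}$.

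On $T_L$ we have $\sum_j\kappa(u_j)=o(p^{-1/2})$. Lemma 3.4(a) therefore gives
$$E(\|V\|-x)_+\le E(\|B\|-x)_++Ce^{-cL^2}+o(1).$$
Since $L$ is arbitrary, the two expectations differ by $o(1)$, uniformly in $x$ and $V$. By (3.17) and (3.6), the Kolmogorov distance between $\|V\|$ and $\|B\|$ tends to zero uniformly in $V$. □

**Proof of Theorem 2.** Sufficiency is Theorem 1. If (2.3) fails, then $\gamma^+(w)\ge cw^{3/2}$ along a sequence $w\to0$. For each such $w$, let $v$ maximize $\gamma^+(u)/\sqrt u$ on $(0,w]$. The maximum exists because $\gamma^+$ is continuous and $\gamma^+(u)\le Cu$. Then $\gamma^+(v)\ge cw\sqrt v\ge cv^{3/2}$, and (3.14) holds with $p=\lfloor1/v\rfloor$.

Apply Lemma 3.7, and then Lemma 3.6 with $\mathcal N$ the set of nonzero lags that are not positive. Along this sequence of $p$ we obtain $E\|W\|\ge E\|B\|+c-o(1)$. By (3.18), $\Delta(p,1)\not\to0$. □

**Proof of Theorem 3.** Since (2.3) fails and $\gamma(u)\le Cu$, condition (2.4) forces $1\le\alpha\le3/2$ and $\gamma(u)\ge cu^{3/2}$ near $0$. Let $Z_h$, $h\ge1$, be independent centered Gaussian processes with covariances $2K_h$, independent of $B$. We may take
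$$W=B+\sum_hZ_h,\qquad W^{(l)}=B+\sum_h(1-h/l)_+^{1/2}Z_h.$$

For the lower bound in (2.5), condition (3.14) holds with $v=1/p$. Lemma 3.7 and (G3) give $E\|W\|-E\|B\|\ge cl_p$. Put $y=\sqrt{1-1/l}$. By (G3) and convexity,
$$E\|W^{(l)}\|\le E\|B+y(W-B)\|\le yE\|W\|+(1-y)E\|B\|.$$
Since $1-y\ge1/(2l)$, the lower bound follows.

For the upper bound, put $\widehat W=(l+1)W-lW^{(l)}$. Its coefficient of $Z_h$ lies between $1$ and $1+h$, so it is admissible. We claim that
$$E\|\widehat W\|\le E\|B\|+Cl_p.$$
If $\gamma(u)\asymp u$, this follows from (3.5). Otherwise $\gamma(u)=o(u)$. In that case use Lemma 3.5, with $\omega$ equal to a large multiple of $u^\alpha(\log1/u)^{\alpha'}$ on a short interval at $0$ and constant afterwards. By convexity and (G3),
$$E\|W\|-E\|W^{(l)}\|\le\frac{E\|\widehat W\|-E\|W^{(l)}\|}{l+1}\le\frac{E\|\widehat W\|-E\|B\|}{l+1}\le\frac{Cl_p}l.$$
This proves (2.5).

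By (G3), $\|W\|$ stochastically dominates $\|W^{(l)}\|$. So for these two variables the first supremum on the right of (3.17) is $E\|W\|-E\|W^{(l)}\|$. Hence (2.5) and (3.6) show that $l/l_p\to\infty$ is sufficient, and (3.18) shows that it is necessary.

If $l/l_p\to0$, the difference of the means tends to infinity. By (G1), $\|W\|$ then exceeds any fixed quantile of $\|W^{(l)}\|$ with probability tending to one. □

**Proof of Corollary 1.** By Mehler's formula, $\mathrm{Cov}(f(X_0),f(X_h))=\sum_{m\ge1}r_h^m\hat f_m^2$, where the $\hat f_m$ are the normalized Hermite coefficients of $f$. So lag $h$ is positive exactly when $r_h\ge0$.

If $r_h<0$, Slepian's inequality and (3.1) give $-e_h\le\gamma_h\le0$. By (3.2) these lags contribute $o(u^{3/2})$, so Theorem 2 applies. This also settles the case $r=0$.

If $r>0$, then $r=r_{h_0}<1$ for some $h_0$. Mehler's formula gives $0\le\gamma_h\le(r_h/r)\gamma_{h_0}$ at positive lags. As the $r_h$ decay geometrically, the sums of $\gamma_h$ and of $h^2\gamma_h$ over the positive lags both have the order of $\gamma_{h_0}$. The bivariate normal tail estimate (Ledford and Tawn, 1996) gives
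$$\gamma_{h_0}(u)\asymp u^{2/(1+r)}(\log1/u)^{-r/(1+r)}.$$
This is $o(u^{3/2})$ exactly when $r\le1/3$. Theorems 2 and 3 complete the proof. □
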